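# One Mistake per Outlier: Dimension-Free Nonparametric Classification of Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric stream classifiers face two difficulties: their guarantees degrade exponentially with the dimension, and noise inflates their models. On well-clustered data the nearest neighbour rule avoids the first, but a single outlier can ruin it. We show that its clean-data guarantee can be made robust to arbitrary outliers, in polynomial time and in every metric space, at a leading cost of one mistake per outlier. Suppose that deleting $L$ of the $T$ examples leaves a binary stream made of $k$ clusters, each point being closer to all of its own cluster than to the other class. If the clusters share a known scale, a very simple algorithm makes at most $L+\sqrt{2kL}+k$ expected mistakes, and the square-root term is optimal up to a constant. If the scales are arbitrary and unknown, a second algorithm makes at most $L+\varepsilon T+(2k)^{\mathrm{poly}(1/\varepsilon)}$. A third competes with the best $k$-prototype classifier of relative margin $\alpha$ at a polynomial rate for every $\alpha>3$, whereas at $\alpha=3$ no algorithm has sublinear regret. With twice the separation we also handle an unknown number of classes or, under drift, a hard limit of $4k$ balls.

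## I. Introduction

A stream classifier should be incremental and fast, should fit complex decision surfaces, and should keep its model small. The ABACOC approach of De Rosa, Orabona and Cesa-Bianchi [1] pursues these goals by covering the data with balls and voting inside each ball. Its basic version has regret of order $2^dT^{(d+1)/(d+2)}$ on any stream of metric dimension $d$. The versions with individual radii, many classes or bounded size have no analysis. That paper ends by asking how to tame the curse of dimensionality and how to bound the model size in a principled way.

On clean data there is a classical answer. Suppose that the stream splits into $k$ clusters, and that each point is closer to all of its own cluster than to any point of another class. Then the nearest neighbour rule (NN) errs at most once per cluster, and its condensed version stores at most $k$ points [2], [3]. No dimension is involved.

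This guarantee is fragile. Let distances be $1$ within each of two classes and $1.01$ between them, and prepend one outlier at distance $0.9$ from everything. NN now gives every point the label of the outlier. Greedy ball covering also fails: with radius below $0.9$ every ball holds one point, and otherwise the first ball holds them all.

Robustness can be restored by treating each choice of $k$ examples as an expert, as in [4], but this takes time of order $T^k$. Such a cost is not always avoidable. For large-margin halfspaces, matching the best margin error in polynomial time is impossible under a cryptographic assumption [5].

We show that for nearest neighbour classification it is avoidable. The common idea of our algorithms is to pair examples of opposite labels. A pair costs the learner about one mistake, and nearly every pair contains an outlier. The outliers may have arbitrary labels and positions, and they include all points too close to the decision boundary.

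We present three algorithms. STACK uses one radius and has optimal regret. EDIT needs no radius and assumes exactly the clean-data condition above. BUFFER turns any fixed slack in that condition into a polynomial rate. As a consequence, nearest-prototype classifiers in general metric spaces are efficiently learnable from adversarial, corrupted streams at every relative margin at which they are learnable at all.

Section II reviews earlier work and Section III fixes the setting. Section IV gives the algorithms and their guarantees, which are proved in Section V. Section VI bounds the model size, and Section VII lists what remains open.

## II. Related Work

Three lines of research are closest to ours.

**Online covering and chaining.** Regret bounds against Lipschitz functions appear in [1], [6]. They were sharpened by chaining [7] and made locally adaptive in [8]. All depend on a dimension.

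**Online nearest neighbour.** Dasgupta and So [3] analyse NN without noise through mutually-labeling sets, which are the clusters above. Pasteris, Hicks and Mavroudis [9] give efficient algorithms whose regret depends on how often the comparator's label differs between a point and its nearest predecessor. This handles label noise, but not misplaced points such as the outlier above. Their later version [10] allows points to be held out and pays for a packing at a fraction of the margin. In a general metric space such a packing can have size of order $T$ when $k=2$.

**Margins in metric spaces.** Batch methods remove a vertex cover of the graph of conflicting examples and then use a doubling dimension or a net at a fraction of the margin [11], [12]. Ashlagi, Livni, Moran and Waknine [13] show that a single ball is PAC learnable in every metric space when the ratio of its outer and inner radii exceeds $3$, and that this constant is sharp. They also treat linear combinations of distances. The constant $3$ and the lower bound construction in Theorem 5 are theirs. Our contribution there is the matching algorithm, which is online, agnostic and polynomial in the number of prototypes.

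We also borrow several devices. Cancellation of conflicting items comes from majority-vote algorithms [14], [15]. EDIT combines threshold rounding for bipartite vertex cover with online gradient descent [16]. The search for a sign change in BUFFER comes from calibration [17]. Section VI uses random admission as in [18] and random eviction as in [19].

## III. Problem Setting

The learner receives examples $(x_1,y_1),\dots,(x_T,y_T)$, with $x_t$ in a metric space $(\mathcal X,\rho)$. Its only access to the space is through distances between observed points. Labels are in $\{0,1\}$ unless stated otherwise. The learner predicts $y_t$ at random after seeing $x_t$. The *cost* of a round is the probability of a mistake, and $M$ is the total cost.

Our bounds hold for every choice of a *clean set* $I\subseteq\{1,\dots,T\}$ with the stated properties. The learner does not know $I$. The other $L=T-|I|$ rounds are *outliers*, about which nothing is assumed. We call $M-L$ the regret.

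The set $I$ is *$r$-separated* if clean points with different labels are more than $r$ apart. The *$r$-packing number* of a set of rounds is the largest number of them whose points are pairwise more than $r$ apart.

A set $C\subseteq I$ is a *core with slack* $\gamma\ge0$ if
$$(1+\gamma)\,\rho(x_t,x_s)<\rho(x_t,x_v)\qquad\text{for all } s,t\in C \text{ and all } v\in I \text{ with } y_v\ne y_t. \tag{1}$$
We say that $I$ *has $k$ cores* if it can be partitioned into at most $k$ of them. The slack is $0$ unless specified, in which case cores are the mutually-labeling sets of [3]. Different cores may have unrelated diameters.

The prediction probabilities in Section IV are deterministic functions of the past and of $x_t$. The upper bounds there therefore hold for adaptively generated streams as well. Unknown parameters can be tuned over a grid of $G$ settings by exponential weights, at an extra cost of $\sqrt{(T/2)\ln G}$ [20, Theorem 2.2].

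## IV. Adaptive Ball Cancellation

### A. The STACK algorithm

STACK stores balls of radius $r$ centered at positive examples. Each ball has a height in $\{1,\dots,N\}$.

**Algorithm 1 (STACK).** Parameters: a radius $r$ and an integer $N\ge1$. At round $t$:

1. Let $F$ be the greatest height of a stored ball containing $x_t$, or $0$ if there is none. Predict $1$ with probability $F/N$.
2. If $y_t=1$ and $F<N$, store a ball centered at $x_t$ with height $F+1$.
3. If $y_t=0$ and $F>0$, delete one ball of height $F$ containing $x_t$.

> **Theorem 1.** Let $I$ be $r$-separated, and let its positive rounds have $r$-packing number at most $k$, where $k\ge1$. Then STACK satisfies
> $$M\le\Big(1+\frac1N\Big)L+\frac{k(N+1)}2 .$$
> For $N=\max\{1,\lceil\sqrt{2L/k}\,\rceil\}$ this is at most $L+\sqrt{2kL}+k$.
>
> Conversely, suppose that $\mathcal X$ has $k$ points pairwise more than $r$ apart and that $k$ divides $T$. Then every learner has $M\ge L+\sqrt{kT/8}\ge L+\frac12\sqrt{kL}$ on some stream with such a clean set.

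Neither the negative class nor the outliers need have a small packing number. For instance, suppose that each clean positive is within $a$ of one of $k$ unknown centers, and that each clean negative is farther than $3a$ from all of them. Then the theorem applies with $r=2a$.

The theorem also recovers the rate of [1] when $d$ is known. Given a $\lambda$-Lipschitz $f:\mathcal X\to[0,1]$, draw $\theta$ uniformly from $[0,1]$. Call a positive round clean if $f(x_t)>\theta+\lambda r$, and a negative round clean if $f(x_t)\le\theta$. This set is $r$-separated, with $\mathbb E L\le\sum_t|f(x_t)-y_t|+\lambda rT$ and $k=O(r^{-d})$. Taking $N=1/r=\lceil T^{1/(d+2)}\rceil$ gives regret $O(T^{(d+1)/(d+2)})$ against $f$.

### B. The STACK algorithm with many classes

Now let the labels come from an arbitrary unknown set, and let each ball carry a label. Let $F_c$ be the greatest height of a ball with label $c$ containing $x_t$, or $0$ if there is none, and put $\Sigma=\sum_cF_c$. Predict each $c$ with probability $F_c/\max\{N,\Sigma\}$, and predict arbitrarily with the remaining probability.

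If $\Sigma<N$, store a ball at $x_t$ with label $y_t$ and height $F_{y_t}+1$. Otherwise, for each $c\ne y_t$ with $F_c>0$, delete one ball of label $c$ and height $F_c$ containing $x_t$.

> **Theorem 2.** If $I$ is $2r$-separated and has $r$-packing number at most $k$, this algorithm satisfies the upper bounds of Theorem 1, whatever the number of classes.

### C. The EDIT algorithm: no radius

When cores have different scales, a nearby example of the opposite label may be an outlier, or it may belong to a small neighbouring core. EDIT keeps both possibilities open by assigning each round $t$ a weight $w_t\in[0,1]$, which measures how strongly it is suspected. It runs NN on the less suspected examples and raises the weights of those involved in errors.

The weight of an example depends on later examples, so the weights are refined in stages that work on longer and longer time scales. Split time into consecutive *$j$-blocks* of length $b^j$, for $j=0,1,\dots$

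**Algorithm 2 (EDIT).** Parameters: integers $k\ge1$ and $N\ge2$. Set $J=N^6$, $b=(k+1)N^2$, $\delta=1/(2N^5)$, and $w^1_t=0$ for all $t$. For $1\le j\le J$ and $0\le i<N$, *rule* $(j,i)$ uses the set
$$A^{j,i}=\Big\{t: y_t=1,\ w^j_t\le \tfrac iN\Big\}\cup\Big\{t: y_t=0,\ w^j_t\le\tfrac{N-1-i}N\Big\}.$$

1. At round $t$, a round $s\in A^{j,i}$ is *eligible* for rule $(j,i)$ if it is in the same $j$-block as $t$, is in an earlier $(j-1)$-block, and has been selected fewer than $N^2$ times by this rule.
2. Every rule selects an eligible round nearest to $x_t$ and predicts its label. It predicts $0$ if no round is eligible. The learner follows a uniformly random rule.
3. An *edge* of rule $(j,i)$ is a pair $(t,s)$ such that $t\in A^{j,i}$, the rule selected $s$ at round $t$, and $y_s\ne y_t$.
4. When a $j$-block ends, do the following for each $t$ in it. Let $g^j_t$ be the number of edges containing $t$, summed over $i$. Set $w^{j+1}_t$ to $w^j_t+\delta(g^j_t-1)$, clipped to $[0,1]$.

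Blocks that end together are processed in order of increasing $j$. By induction, $w^j_t$ is known once the $(j-1)$-block of $t$ ends, so the algorithm is online.

> **Theorem 3.** If $I$ has $k$ cores, then EDIT satisfies
> $$M\le L+\frac{5T}{N}+\big((k+1)N^2\big)^{N^6}.$$
> Round $t$ takes $O(N^7t)$ operations.

Letting $N$ grow slowly gives regret $o(T)$ in polynomial time whenever $k=T^{o(1)}$. The algorithm only compares distances from the current point, and the proof does not use the triangle inequality.

### D. The BUFFER algorithm: polynomial regret

Fix a slack $\gamma>0$ and integers $k\ge1$ and $N\ge2$. Set
$$H=1+\Big\lceil\frac{\ln3}{\ln(1+\gamma)}\Big\rceil,\qquad D_j=(kN^2)^j,\qquad S_j=kND_{j-1}=\frac{D_j}N,\qquad m=N^2D_H .$$
The first $m$ predictions are arbitrary. For $t>m$, let $B_t$ be a set of $m$ earlier rounds nearest to $x_t$, and let $R_t$ be the largest of their distances from $x_t$. Put $r_{t,j}=(1+\gamma)^{j-1}R_t$, so that $r_{t,H}\ge3R_t$.

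BUFFER runs $N$ copies of a deterministic predictor. Each copy has its own *pool* of examples, divided into lists $W_1,\dots,W_{H+1}$, all initially empty.

**Algorithm 3 (BUFFER).** At round $t>m$:

1. Each copy finds the least $j\le H$ such that at least $D_j$ examples in its pool lie within $r_{t,j}$ of $x_t$ and share a label. It predicts this label. We call $j$ the *level* of $t$, and $D_j$ of these examples the *options* of $t$. If there is no such $j$, the level is $H+1$ and the copy predicts $0$.
2. Let $a_1,\dots,a_N$ be the predictions of the copies, and set $a_0=1$ and $a_{N+1}=0$. Find the least $i\in\{0,\dots,N\}$ with $a_i=1$ and $a_{i+1}=0$. Predict $1$ with probability $i/N$.
3. If $y_t=1$ and $i<N$, hand the example to copy $i+1$. If $y_t=0$ and $i>0$, hand it to copy $i$. That copy adds $t$ to $W_j$, where $j$ is the level it computed.
4. If $j\le H$ and now $|W_j|=S_j$, the copy *clears* $W_j$ by repeating the following until the list is empty. Remove a member $u$. If some option $v$ of $u$ is still in the pool, remove $v$ too, forming a *pair initiated by $u$*. Otherwise call $u$ an *orphan*.

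Each round takes polynomial time. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance in the stream, or $1$ if all points coincide. The algorithm does not need to know $\Delta$.

> **Theorem 4.** If $I$ has $k$ cores with slack $\gamma>0$, then BUFFER satisfies
> $$M\le L+\big(3H+4+2\log_2\Delta\big)\frac TN+3(kN^2)^{H+1}.$$
> For a suitable $N$ the regret is $O\big((H+\log\Delta)\sqrt k\;T^{1-1/(2H+3)}\big)$.

We apply this to the models that ABACOC produces, namely nearest-prototype classifiers. Take $k$ distinct labeled prototypes anywhere in $\mathcal X$. Round $t$ has *relative margin* $\alpha$ (compare [21]) if its nearest prototype $c_t$ has label $y_t$ and every prototype of the other label is at distance at least $\alpha\rho(x_t,c_t)$ from $x_t$. Let $L_{k,\alpha}$ be the least number of rounds without relative margin $\alpha$, over all choices of the prototypes.

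> **Theorem 5.** For every $\alpha>3$ there are constants $C_\alpha,c_\alpha>0$ and a polynomial-time algorithm such that, in every metric space and on every stream,
> $$M\le L_{k,\alpha}+C_\alpha\sqrt k\;T^{1-c_\alpha}\log(2\Delta).$$
> On the other hand, for every $T$ there is a finite metric space in which every learner has $M\ge T/2$ on some stream with $L_{2,3}=0$ and $\Delta=1$.

## V. Proofs

### A. Analysis of STACK

*Proof of Theorem 1.* A round that stores a ball of height $h$ costs $1-(h-1)/N$. A round that deletes a ball of height $h$ costs $h/N$. All other rounds cost nothing.

Pair each deletion with the round that stored the deleted ball. The pairs are disjoint and each costs $1+1/N$. The two points of a pair have different labels and are within distance $r$, so one of them is an outlier.

It remains to count rounds whose balls are never deleted. An outlier among them costs at most $1$ and belongs to no pair. Two such balls of equal height have centers more than $r$ apart, since otherwise the later ball would have been higher. So at most $k$ of each height come from clean rounds, and their total cost is at most
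$$k\sum_{h=1}^N\Big(1-\frac{h-1}N\Big)=\frac{k(N+1)}2 .$$
This proves the first bound, and the second follows by substitution.

For the converse, present each of the $k$ points $n=T/k$ times with independent fair labels. Every learner has $\mathbb EM=T/2$. At each point, declare clean the rounds carrying its majority label, breaking ties arbitrarily. Then $L\le T/2$. By Khinchine's inequality, a sum of $n$ independent fair signs has expected absolute value at least $\sqrt{n/2}$ [20, Lemma A.9]. Hence $\mathbb E[M-L]\ge\frac k2\sqrt{n/2}=\sqrt{kT/8}$, and some stream attains this. ∎

*Proof of Theorem 2.* Storing a ball of height $h$ costs at most $1-(h-1)/N$. A round with $\Sigma\ge N$ costs $\sum_{c\ne y_t}F_c/\Sigma\le\sum_{c\ne y_t}F_c/N$.

If such a round deletes $n\ge0$ balls, group it with the $n$ rounds that stored them. The group costs at most $n(1+1/N)$. Its $n+1$ points have distinct labels and are pairwise within $2r$, so at least $n$ of them are outliers.

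Now consider clean rounds whose balls are never deleted and have a given height. They are pairwise more than $r$ apart, as before if their labels agree and by separation otherwise. We conclude as in Theorem 1. ∎

### B. Analysis of EDIT

For the analysis, all unfinished blocks end at time $T$. This defines every weight and changes no prediction.

Fix a rule $(j,i)$. Call $t\in A^{j,i}$ *bad* if no round was eligible at time $t$, or if there is an edge $(t,s)$ with both rounds clean. The *type* of $t$ is $0$ in the first case and the core of $t$ in the second.

**Lemma 1.** Each rule has at most $\beta=(2T+b^J)/N^2$ bad rounds.

*Proof.* Call a round *exhausted* if the rule selects it $N^2$ times. At most $T/N^2$ rounds are exhausted.

Let $t<t'$ be bad rounds of the same type, in the same $j$-block but in different $(j-1)$-blocks. If $t$ were not exhausted, it would be eligible at time $t'$. This is impossible for type $0$. It is also impossible for a core, because by (1) the point $x_t$ would be strictly nearer to $x_{t'}$ than the selected point.

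So within a $j$-block, the unexhausted bad rounds of each type lie in a single $(j-1)$-block. In total there are at most $(k+1)b^{j-1}(T/b^j+1)\le(T+b^J)/N^2$ of them. ∎

*Proof of Theorem 3.* Let $w^*\in\{0,1\}^T$ be the indicator of the outliers. Fix a rule $(j,i)$ with edge set $E$. Let it have $n_0$ bad rounds of type $0$ and $n_1$ other bad rounds. It makes at most $(T-|A^{j,i}|)+|E|+n_0$ mistakes.

The ends of an edge are in $A^{j,i}$ and have opposite labels, so $w^j_t+w^j_s\le1-1/N$. All but $n_1$ edges have $w^*_t+w^*_s\ge1$. Therefore
$$\sum_{(t,s)\in E}\big(w^*_t+w^*_s-w^j_t-w^j_s\big)\ge\frac{|E|}N-n_1 .$$
By Lemma 1, $|E|+n_0$ is at most $N\beta$ plus $N$ times the left side. Also, a round $t$ lies outside $A^{j,i}$ for at most $Nw^j_t+1$ values of $i$.

Let $M^j$ be the number of mistakes of rule $(j,i)$, averaged over $i$. We obtain
$$M^j\le\langle\mathbf 1,w^j\rangle+\frac TN+\langle g^j,w^*-w^j\rangle+N\beta
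=L+\langle g^j-\mathbf 1,w^*-w^j\rangle+\frac TN+N\beta. \tag{2}$$

Each rule has at most $T$ edges, and each round is in at most $N^2+1$ of them. Hence
$$\|g^j-\mathbf 1\|_2^2\le T+\|g^j\|_\infty\|g^j\|_1\le T+N(N^2+1)\cdot2NT\le4N^4T .$$
Clipping does not increase the distance to $w^*$, so
$$\|w^{j+1}-w^*\|_2^2\le\|w^j-w^*\|_2^2-2\delta\langle g^j-\mathbf 1,w^*-w^j\rangle+4\delta^2N^4T .$$
Summing over $j$ and using $\|w^1-w^*\|_2^2\le T$ gives
$$\frac1J\sum_{j=1}^J\langle g^j-\mathbf 1,w^*-w^j\rangle\le\frac T{2\delta J}+2\delta N^4T=\frac{2T}N .$$
Since $M$ is the average of the $M^j$, inequality (2) yields $M\le L+5T/N+b^J/N$.

Finally, there are $N^7$ rules. Each needs $O(t)$ operations in round $t$, including its share of the weight updates. ∎

### C. Analysis of BUFFER

An example is handed only to a copy that mispredicted it. Its label therefore differs from that of its options. All counts below are totals over the $N$ copies.

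**Lemma 2.** Every pair costs $1+1/N$. A round $t>m$ that is handed to no copy costs nothing.

*Proof.* A positive example handed to copy $i$ costs $1-(i-1)/N$, and a negative one costs $i/N$. A pair consists of one of each. A round is handed to no copy only when its label was predicted with probability $1$. ∎

**Lemma 3.** At most $km+2(H-1)T/N$ pairs consist of two clean rounds.

*Proof.* Suppose that $t$ has level $j$ and initiates such a pair. Its partner is within $r_{t,j}$ of $x_t$. By (1), every point of the core of $t$ is at distance less than $r_{t,j}/(1+\gamma)$ from $x_t$.

If $j=1$, this distance is less than $R_t$, and fewer than $m$ earlier rounds are that close. So $t$ is among the first $m$ rounds of its core. This accounts for at most $km$ pairs.

For $j\ge2$, fix a core and one clearing of $W_j$. Among the rounds of this core that initiate a clean pair in this clearing, let $t$ be the last to arrive. The others were in the pool at time $t$ and lie within $r_{t,j-1}$ of $x_t$. Since the level of $t$ exceeds $j-1$, there are fewer than $2D_{j-1}$ of them.

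Each clearing of level $j$ thus produces at most $2kD_{j-1}=2S_j/N$ clean pairs. There are at most $T/S_j$ such clearings, so level $j$ contributes at most $2T/N$. ∎

**Lemma 4.** Let $\Lambda=2+\log_2\Delta$. At most $(H+2\Lambda)T/N+2D_H$ examples are handed to a copy and never paired.

*Proof.* While an orphan of level $j$ was in $W_j$, all its $D_j$ options left the pool. An example leaves a pool at most once, and at that moment the list $W_j$ of its copy has at most $S_j$ members. So there are at most $TS_j/D_j=T/N$ orphans of each level $j\le H$.

At the end, the lists $W_1,\dots,W_H$ hold at most $N\sum_{j\le H}S_j\le2D_H$ examples in all.

It remains to count the examples left in the lists $W_{H+1}$. Divide the rounds $t>m$ into at most $\Lambda$ groups so that $R_s\le2R_t$ whenever $s$ and $t$ are in the same group. One group serves for radius $0$, and one for each dyadic range.

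Fix a copy and a group, and let $V$ be the set of rounds of this group left in this copy's $W_{H+1}$. Fix any round $u$, consider the rounds $s\in V$ with $u\in B_s$, and let $t$ be the last of them. Each of the others was in the pool at time $t$ and satisfies
$$\rho(x_s,x_t)\le R_s+R_t\le3R_t\le r_{t,H}.$$
Since $t$ has level $H+1$, there are fewer than $2D_H$ others. Counting the incidences $u\in B_s$ in two ways gives $m|V|\le2D_HT$, that is, $|V|\le2T/N^2$. Summing over copies and groups gives $2\Lambda T/N$. ∎

*Proof of Theorem 4.* There are at most $T/2$ pairs, and at most $L$ of them contain an outlier. Each unpaired example costs at most $1$, as does each of the first $m$ rounds. Lemmas 2–4 give
$$M\le L+\frac T{2N}+km+\frac{2(H-1)T}N+\frac{(H+2\Lambda)T}N+2D_H+m\le L+\frac{(3H+2\Lambda)T}N+3km .$$
Since $km=(kN^2)^{H+1}$, this is the first claim.

For the second, take $N=\lfloor(T/k^{H+1})^{1/(2H+3)}\rfloor$. If $N\ge2$, then
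$$(kN^2)^{H+1}\le T/N\le2\sqrt k\;T^{1-1/(2H+3)} .$$
If $N<2$, the last expression exceeds $T$, and any predictions meet the bound. ∎

### D. Nearest-prototype classifiers

**Lemma 5.** Let $3<\alpha\le4$ and $\gamma=(\alpha-3)/4$. For any $k$ prototypes, the set $I$ of rounds with relative margin $\alpha$ can be partitioned into at most $3k/\gamma$ cores with slack $\gamma$.

*Proof.* Write $d_t=\rho(x_t,c_t)$. Let $t,v\in I$ have different labels. Then $\rho(x_t,x_v)\ge\rho(x_t,c_v)-d_v\ge\alpha d_t-d_v$, and the same holds with $t$ and $v$ exchanged. Hence
$$\rho(x_t,x_v)\ge(2+4\gamma)\max\{d_t,d_v\}. \tag{3}$$
Moreover $\rho(x_t,x_v)>0$, since otherwise (3) would make the two prototypes coincide.

Fix a prototype $c$, and let $R$ be the largest $d_t$ among clean rounds with $c_t=c$. If $R=0$, these rounds form one core. Otherwise, split them into an inner part with $d_t\le R/4$ and $\lceil\ln4/\ln(1+\gamma)\rceil$ shells, in each of which $d_t$ varies by a factor of at most $1+\gamma$. As $\gamma\le1/4$, there are at most $3/\gamma$ parts.

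For $s,t$ in one shell,
$$(1+\gamma)\rho(x_t,x_s)\le(1+\gamma)(2+\gamma)d_t<(2+4\gamma)d_t ,$$
and (3) gives (1).

For the inner part, apply (3) to a round attaining $R$. It shows that every clean point of the other label is at distance at least $R$ from $c$, and so at least $3R/4$ from each inner point. Two inner points satisfy $(1+\gamma)\rho(x_t,x_s)\le5R/8$, so (1) holds again. ∎

*Proof of Theorem 5.* Since $L_{k,\alpha}$ is nondecreasing in $\alpha$, we may assume $\alpha\le4$. The upper bound follows from Lemma 5 and Theorem 4, with $c_\alpha=1/(2H+3)$.

For the lower bound we use the space of [13]. It has points $z_1,\dots,z_T$ and a point $c_A$ for each $A\subseteq\{1,\dots,T\}$. Set $\rho(z_t,c_A)=1$ if $t\in A$ and $\rho(z_t,c_A)=3$ otherwise, and let all other nonzero distances be $2$. No triangle has sides $1,1,3$, so this is a metric.

Present $z_1,\dots,z_T$ with independent fair labels. Every learner has $\mathbb EM=T/2$. If $A$ is the set of positive rounds, the prototypes $(c_A,1)$ and $(c_{A^c},0)$ give every round relative margin $3$. ∎

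## VI. Constant Model Size

The algorithms above may store many outliers. For binary labels and a doubled separation, the model can be capped at $4k$ balls, however long or noisy the stream. The same algorithm tracks drift.

**Algorithm 4 (STACK-FIX).** Keep at most $4k$ balls of radius $r$, each with a counter $F\in\{0,\dots,N\}$. At round $t$:

1. If some ball contains $x_t$, take the one with the nearest center and predict $1$ with probability $F/N$. Move its counter one step toward $Ny_t$, unless it is already there.
2. Otherwise predict by a fair coin. With probability $p=1/(2N+2)$, create a ball at $x_t$ with $F=0$, first discarding a uniformly random ball if $4k$ are stored.

> **Theorem 6.** Let a stream fixed in advance consist of $P$ consecutive segments. Suppose that each segment has its own clean set, which is $2r$-separated and has $r$-packing number at most $k$. Let $L$ be the total number of outliers. Then the expected number of mistakes of STACK-FIX is at most
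> $$\Big(1+\frac1N\Big)L+6Pk(N+1).$$
> For $N=\max\{1,\lceil\sqrt{L/(6Pk)}\,\rceil\}$ this is at most $L+5\sqrt{PkL}+12Pk$.

The coin is right on half of the uncovered outliers, and this surplus pays for the balls that they create and displace.

*Proof.* Let $U$ be the number of uncovered rounds, of which $U'$ are clean. Let $n$ be the number of balls created, of which $n'$ are created at clean rounds. Then $\mathbb En=p\,\mathbb EU$ and $\mathbb En'=p\,\mathbb EU'$.

Call a ball *current* if it was created at a clean round of the present segment. Stored centers are pairwise more than $r$ apart, so at most $k$ stored balls are current. Each discard therefore hits a current ball with probability at most $1/4$. A ball created at a clean round is either discarded while current or survives its segment. Thus $\mathbb En'\le Pk+\mathbb En/4$, which gives
$$\mathbb EU'\le2Pk(N+1)+\mathbb EU/4 .$$
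The expected cost of the uncovered rounds is then
$$\frac{\mathbb EU}2=\mathbb E[U-U']+\mathbb EU'-\frac{\mathbb EU}2\le\mathbb E[U-U']+2Pk(N+1)-\frac{\mathbb EU}4. \tag{4}$$

Next consider the rounds served by one ball in one segment. They are pairwise within $2r$, so the clean ones share a label. The counter simulates STACK with infinite radius, whose stored heights are exactly $1,\dots,F$. By the proof of Theorem 1, these rounds cost at most $1+1/N$ per outlier, plus $(N+1)/2$, plus the cost of deleting heights inherited from earlier segments. The last term is at most $\sum_{h\le N}h/N=(N+1)/2$, and it vanishes in the segment where the ball was created.

At most $4k$ balls cross each boundary between segments. Beyond $1+1/N$ per outlier, the covered rounds therefore have expected cost at most
$$\frac{N+1}2\,\mathbb En+4k(P-1)(N+1)=\frac{\mathbb EU}4+4k(P-1)(N+1).$$
Add this to (4), and note that $U-U'$ counts the uncovered outliers. The second bound follows by substitution. ∎

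## VII. Conclusion and Future Works

The cluster condition under which nearest neighbour learns a clean binary stream also suffices for learning a corrupted one. This takes polynomial time, involves no dimension, and costs one mistake per outlier to leading order. For nearest-prototype classifiers in general metric spaces, the computational and statistical thresholds coincide at relative margin $3$.

Our rates are optimal only for a common radius. With arbitrary cores, regret $O(\sqrt{kT\log T})$ is attainable in exponential time, and Theorems 3–5 fall well short of that rate. We do not know whether a polynomial-time algorithm can reach it. We also do not know whether the doubled separation in Theorems 2 and 6 is necessary. The algorithms have not been evaluated empirically.
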